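# The Price of an Unknown Distribution in the Online Coupon-Collector Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong learner must decide when to stop looking for new kinds of task. Brunskill and Li (2015) model this decision as the online coupon-collector problem, and measure regret against a player who sees each coupon in advance. We ask how much of that regret is due to not knowing the coupon distribution. The answer turns on a detail of the feedback. Consider $T$ rounds and $C\le T$ types. If probing an old coupon reveals only that it is old, as in the original formulation, the minimax excess loss over a learner who knows the distribution is $\tilde\Theta(C^{1/6}\sqrt T)$. If the probe also reveals which old coupon it is, the excess is asymptotic to $\sqrt{2abT\ln C}$, where $a$ and $b$ are the costs of a wasted probe and a missed coupon. With arbitrarily many types, the two answers are $\Theta(T^{2/3}\ln^{1/3}T)$ and $(1+o(1))\sqrt{2abT\ln T}$. When each collected task also covers its neighbors in a similarity graph, the excess is $\tilde\Theta(\sqrt{\kappa T})$, where $\kappa\le T$ is the number of leaves of the largest induced star.

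## Introduction

An agent facing a long sequence of reinforcement-learning (RL) tasks can reuse what it has learned, but only for the kinds of task it has explored. Exploration is expensive, and at some point the undiscovered kinds are too rare to repay it. Brunskill and Li (2015) isolated this trade-off in the online coupon-collector problem (OCCP), where each arriving coupon is either probed, at a cost, or skipped, at a risk.

They analyze two algorithms. ExpFirst probes until every type has probably appeared, and needs the smallest type probability as input. ForcedExp needs no such input and has regret $O(C\sqrt T)$. Both are compared with a player who sees every coupon before acting. This comparison mixes two costs: that of not knowing the next coupon, and that of not knowing the distribution. The first cannot be learned away. Even a learner who knows the distribution can have regret of order $\sqrt{CT}$, which is linear when $C=T$. In this paper we determine the second cost.

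We make three contributions. First, under the original feedback, we show that the cost is $\tilde\Theta(C^{1/6}\sqrt T)$ for $C\le T$, and $\Theta(T^{2/3}\ln^{1/3}T)$ over all distributions. Second, when probes name the type, we find it with its leading constant: it is $(1+o(1))\sqrt{2abT\ln\min\{C,T\}}$. Neither algorithm is told anything about the distribution, including $C$. Third, for tasks that do not fall into separate types, we characterize the cost on every similarity graph up to logarithmic factors.

**Related Work.** The bounds of Brunskill and Li (2015) give an excess of $O(\sqrt{CT})$ once the probing rate is tuned to $C$. Nguyen and Mehta (2023) study a related adversarial multi-task problem, but run a clustering phase in every task.

Our starting point is the monotone case of optimal stopping (Chow and Robbins 1961). Rasmussen and Starr (1979) studied informed and adaptive stopping in the search for new species. Chao, Ma and Yang (1993) and Yang and Chao (1995) proposed stopping rules for software testing based on repeated appearances of bugs. The singleton and doubleton estimators used below are those of Good (1953). Nayak (1988) showed, for equal failure rates, that recording repeats improves estimation. More recent rules stop according to estimates of unseen probabilities (Ayed et al. 2019; Colombi et al. 2026). To our knowledge, none of these works determines the worst-case excess loss over an informed rule.

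From $n$ samples, the discovery curve can be extrapolated only to about $n\ln n$ (Orlitsky, Suresh and Wu 2016). Our rules can commit for $T$ rounds after roughly $\sqrt T$ probes because they need only local information about that curve. We also borrow collision counting (Goldreich and Ron 2000) and the scanning of all window lengths under a shape constraint (Dümbgen 2003).

## The Stochastic Online Coupon-Collector Problem

### Formulation

Coupons $M_1,\dots,M_T$ are drawn independently from a distribution $\mu$ on a countable set. Its support has size at most $C$, possibly infinite. We assume $C,T\ge2$ and write
$$\bar C=\min\{C,T\},\qquad \ell=\ln T.$$
In each round the learner probes or skips, without seeing $M_t$. A probed coupon joins the collection, and a coupon is *new* if it is not yet in the collection.

The original losses are $\rho_0<\rho_1\le\rho_2<\rho_3$. Subtracting $\rho_0$ changes no comparison and gives the following matrix, with $0<a\le c<b$.

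| | old | new |
|---|---|---|
| skip | $0$ | $b=\rho_3-\rho_0$ |
| probe | $a=\rho_1-\rho_0$ | $c=\rho_2-\rho_0$ |

Put $\beta=a+b-c\in(a,b]$. The learner knows $T$ and the losses. Implied constants depend only on the losses.

A skip reveals nothing. For probes there are two possibilities.

- Under **novelty feedback**, the learner sees its loss and its updated collection. It learns the name of a new coupon, but of an old one only that it is old. This is the history defined by Brunskill and Li.
- Under **type feedback**, the learner sees $M_t$.

Let $L_\mu$ be the least expected loss of an algorithm that knows $\mu$. The *excess* of an algorithm $\mathbf A$ with total loss $L(\mathbf A,T)$ is
$$\Delta(\mathbf A,\mu)=\mathbb E\,L(\mathbf A,T)-L_\mu .$$
Equivalently, it is the expected regret of $\mathbf A$ minus the least expected regret possible on $\mu$. A *stopping rule* is an algorithm whose probes all precede its skips.

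### Informed Strategy

Let $X_1,X_2,\dots$ be the successive probed coupons, continued as an i.i.d. sequence after the last probe. Let $U_n$ be the set of types not among $X_1,\dots,X_n$. Define
$$m_n=\sum_{x\in U_n}\mu(x),\qquad q_n=\sum_{x\in U_n}\mu(x)^2,\qquad g_n=\beta m_n+b(T-n-1)q_n .$$
For $n<T$, the number $g_n$ is the benefit of one more probe, to be weighed against its price $a$. It is non-increasing in $n$.

**Proposition 1.** *Under either feedback, $L_\mu$ is attained by probing until $g_n\le a$ and skipping thereafter. If $\mathbf A$ makes $\tau$ probes in total, then*
$$\Delta(\mathbf A,\mu)\ge\mathbb E\Big[\sum_{0\le n<\tau}(a-g_n)^+ +\sum_{\tau\le n<T}(g_n-a)^+\Big],\tag{1}$$
*with equality for stopping rules.*

The proof is in Appendix A. The difficulty for an uninformed learner is that $q_n$ is multiplied by about $T$, so it must be resolved at scale $1/T$.

### Slope-Test Strategy

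Under novelty feedback, $q_n$ shows only in the rate at which discoveries slow down. After $n<T$ probes, SlopeTest considers every integer $1\le w\le n/3$ and sets $k=n-2w$. Let $S$ count the new coupons among probes $k+1,\dots,k+w$, and let $S'$ count those among probes $k+w+1,\dots,n$. Put
$$\hat g=\frac{\beta S'}{w}+b(T-n-1)\frac{S-S'}{w^2},\qquad \varepsilon=\frac{(T-k)\sqrt{(S+S')\ell}}{w^2},\qquad \eta=\frac{\ell\sqrt T}{w}.$$
The rule stops as soon as some $w$ satisfies
$$\hat g+z(\varepsilon+\eta+\eta^2)<a,\tag{2}$$
where $z$ is a sufficiently large constant.

**Theorem 2.** *Under novelty feedback, SlopeTest satisfies, for every $\mu$,*
$$\Delta=O\big(\sqrt T\,\bar C^{1/6}\ln^{1/3}T+\sqrt T\ln^2T\big).$$

The proof is in Appendix B.

### Doubleton Strategy

Under type feedback, $q_n$ can be estimated from the types seen exactly twice. Let $\psi(y)=\ln(y+2)+3\ln\ln(y+2)$.

> **Algorithm Doubleton.**
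> 1. Simulate a unit-rate Poisson clock on $[0,T]$. Probe one coupon at each tick, while rounds remain.
> 2. At each clock time $t_j=j\sqrt T<T$, $j\ge1$, let $f_1$ and $f_2$ count the types seen exactly once and exactly twice. Compute
> $$\hat G_j=\frac{\beta f_1}{t_j}+\frac{2b(T-t_j)f_2}{t_j^2},\qquad \Lambda_j=\psi\Big(j+\frac{f_1}{j}\Big).$$
> 3. Once $\hat G_j\le a-2\sqrt{ab\Lambda_j}/j$, or the clock reaches $T$, skip all remaining rounds.

The confidence level $\Lambda_j$ grows with the estimated missing mass, which bounds the harm of stopping too early. This lets the rule reach the optimal constant without knowing $C$.

**Theorem 3.** *Under type feedback, Doubleton satisfies, for every $\mu$,*
$$\Delta\le\sqrt{2abT\ln\bar C}+O(\sqrt T).$$

The proof is in Appendix C.

**Remark.** The adversarial guarantee of ForcedExp can be kept as well. On any sequence with at most $C$ types, $\hat G_j\le2bC/j^2$ and $f_1\le C$. Hence Doubleton always stops by clock time $j_0\sqrt T$, where
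$$j_0=O(\sqrt{\bar C}).\tag{3}$$
After it stops, probe independently with probability $T^{-1/2}$ per round. This adds at most $c\sqrt T$ to the excess. Against an adaptive adversary, the expected number of probes is $O(\sqrt{CT})$, and each type is missed at most $\sqrt T$ times in expectation. The expected regret is therefore $O(C\sqrt T)$.

### Lower Bounds

Both lower bounds use one common type and many equally rare ones. In one instance the rare types are not worth collecting. In the other they are fewer, with the same total mass, and collecting them pays. The feedback determines how long it takes to tell the instances apart.

**Theorem 4.** *As $\bar C\to\infty$, every algorithm has a distribution on at most $C$ types for which:*

*(i) under novelty feedback, $\Delta=\Omega(\sqrt T\,\bar C^{1/6}\ln^{1/3}\bar C)$;*

*(ii) under type feedback, $\Delta\ge(1-o(1))\sqrt{2abT\ln\bar C}$.*

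The proof is in Appendix D. Thus the leading constant of Theorem 3 is optimal, even among algorithms that know $C$. Theorem 2 is optimal up to logarithms, and up to a constant factor when $C$ is at least a fixed positive power of $T$.

## Application to Lifelong RL

### Cross-task Exploration with Separated Tasks

In the reduction of Brunskill and Li (2015), a coupon is a Markov decision process. A probe explores it fully and compares the estimated model with a library, while a skip relies on the library. The loss matrix bounds the number of suboptimal steps in each case.

Under their separation, diameter and horizon assumptions, the comparison identifies the matching library model with high probability. Their RL algorithm therefore has type feedback, although their OCCP discards it. Theorems 3 and 4 show that this information lowers the worst-case excess from about $T^{2/3}$ to about $T^{1/2}$. Doubleton can set the length of the exploration phase in the two-phase method of Brunskill and Li (2013), without a lower bound on task probabilities. These statements concern the loss charged by the reduction. They are not lower bounds for arbitrary RL algorithms.

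### Cross-task Exploration with Overlapping Tasks

Without separation, "similar enough for transfer" need not be transitive. Let $\sim$ be a known reflexive and symmetric relation on tasks, and put $\mathcal N(x)=\{y:y\sim x\}$. Every probed task is observed and stored. A task is new if it is related to no stored task.

Let $\kappa$ be the largest number of pairwise unrelated tasks in a single set $\mathcal N(x)$. Equivalence relations have $\kappa=1$ and give the original problem. If tasks lie in a $d$-dimensional normed space and $\sim$ means being within distance $r$, a volume comparison gives $\kappa\le3^d$, however small $r$ is.

**Theorem 5.** *For every relation, some stopping rule has $\Delta=O(\sqrt{\kappa T}\ln^2T)$ for all $\mu$. For every relation with $\kappa\ge2$ and all large $T$, each algorithm has $\Delta=\Omega(\sqrt{T\min\{\kappa,T\}})$ for some $\mu$.*

The proof is in Appendix E. In bandits with side observations, regret is governed by the independence number of the whole graph (Mannor and Shamir 2011). Here only independence within a neighborhood matters, and the global number may be infinite.

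## Conclusions

In the stochastic OCCP, ignorance of the distribution costs much less than the regret bounds suggest, provided the learner records which coupons repeat. The dependence on the number of types is then $\sqrt{\ln C}$, with an exact constant, against $C^{1/6}$ when only novelty is recorded.

Logarithmic gaps remain for novelty feedback with few types, and for similarity graphs. It would also be useful to allow the similarity relation to be observed with noise.

## References

Ayed, F.; Battiston, M.; Camerlenghi, F.; and Favaro, S. 2019. A Good-Turing estimator for feature allocation models. *Electronic Journal of Statistics* 13.

Brunskill, E., and Li, L. 2013. Sample complexity of multi-task reinforcement learning. *UAI*.

Brunskill, E., and Li, L. 2015. The online coupon-collector problem and its application to lifelong reinforcement learning. arXiv:1506.03379.

Chao, A.; Ma, M.-C.; and Yang, M. C. K. 1993. Stopping rules and estimation for recapture debugging with unequal failure rates. *Biometrika* 80.

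Chow, Y. S., and Robbins, H. 1961. A martingale system theorem and applications. *Fourth Berkeley Symposium*.

Colombi, A.; Beraha, M.; Painsky, A.; and Favaro, S. 2026. Confidence intervals for maximum unseen probabilities, with application to sequential sampling design. arXiv:2601.20320.

Dümbgen, L. 2003. Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Freedman, D. 1975. On tail probabilities for martingales. *Annals of Probability* 3.

Goldreich, O., and Ron, D. 2000. On testing expansion in bounded-degree graphs. ECCC TR00-020.

Good, I. J. 1953. The population frequencies of species and the estimation of population parameters. *Biometrika* 40.

Mannor, S., and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NIPS*.

Nayak, T. K. 1988. Estimating population size by recapture sampling. *Biometrika* 75.

Nguyen, Q., and Mehta, N. 2023. Adversarial online multi-task reinforcement learning. arXiv:2301.04268.

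Orlitsky, A.; Suresh, A. T.; and Wu, Y. 2016. Optimal prediction of the number of unseen species. *PNAS* 113.

Rasmussen, S. L., and Starr, N. 1979. Optimal and adaptive stopping in the search for new species. *JASA* 74.

Yang, M. C. K., and Chao, A. 1995. Reliability-estimation and stopping-rules for software testing, based on repeated appearances of bugs. *IEEE Transactions on Reliability* 44.

## A Proof for Proposition 1

Each action is chosen independently of the current coupon. We may therefore draw the coupons of probing rounds from $X_1,X_2,\dots$ and those of skipping rounds from an independent sequence. Let $\mathcal F_n$ be generated by the algorithm's random seed and $X_1,\dots,X_n$. Since skips reveal nothing, $\tau$ is a stopping time.

Let $D_n$ count the new coupons among the first $n$ probes, and put
$$Y_n=an+(c-a)D_n+b(T-n)m_n .$$
A skip made after $n$ probes has conditional expected loss $bm_n\ge bm_\tau$. So the expected loss is at least $\mathbb EY_\tau$, with equality for stopping rules.

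Given $\mathcal F_n$, the mean of $D_{n+1}-D_n$ is $m_n$, and the mean of $m_n-m_{n+1}$ is $q_n$. Hence the mean of $Y_{n+1}-Y_n$ is $a-g_n$, and optional stopping gives
$$\mathbb EY_\tau=bT+\mathbb E\sum_{n<\tau}(a-g_n).$$
Because $g_n$ is non-increasing, the stated rule minimizes the sum on every path, with value $-\sum_{n<T}(g_n-a)^+$. The rule needs only $\mu$ and the collection. Subtracting its loss gives (1). ∎

## B Proofs for SlopeTest

### B.1 Technical Lemmas

**Lemma 6.** *Let $\xi_1,\dots,\xi_s\in[0,R]$ be adapted, with $s\le T$, and let $Q$ be the sum of their conditional means. With probability $1-O(T^{-4})$,*
$$\Big|\sum_i\xi_i-Q\Big|=O\big(\sqrt{QR\ell}+R\ell\big).$$

*Proof.* By Freedman (1975), the probability that the deviation exceeds $x$ while the predictable variance is at most $v$ is at most $2\exp(-x^2/(2v+2Rx/3))$. The predictable variance is at most $RQ\le TR^2$. Take a union bound over $v=R^2,2R^2,\dots,TR^2$. ∎

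The next lemma is also used in Appendix E. A *pair* means integers $(n,w)$ with $n<T$ and $1\le w\le n/3$, and $k=n-2w$.

**Lemma 7.** *Let $w_0,w_1\ge0$ and $\eta=w_1/w$. For each pair, let $\hat g$ and $\varepsilon\ge0$ be computed from the first $n$ probes. Suppose that with probability $1-O(T^{-2})$ all pairs satisfy:*

*(i) $|\hat g-\bar g|=O(\varepsilon+\eta\sqrt{\bar g}+\eta^2)$ for some $\bar g\in[g_n,g_k]$;*

*(ii) if $g_k\le a$, then $\varepsilon=O((w_0/w)^{3/2}+\eta^2)$.*

*Then, for a large enough constant $z$, rule (2) has excess $O(1+w_0+w_1\ell)$.*

*Proof.* The sums in (1) are always $O(T^2)$, so the exceptional event contributes $O(1)$. Work outside it.

Suppose $g_n\ge a$, so that $\bar g\ge a$. For any constant $K$,
$$K\eta\sqrt{\bar g}\le K\eta\sqrt a+(\bar g-a)+K^2\eta^2/4 .$$
Thus (i) gives $\hat g\ge a-O(\varepsilon+\eta+\eta^2)$, and for large $z$ the rule does not stop at $n$. The second sum in (1) therefore vanishes.

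For the first sum, let $n=\tau-1$. Take $i\le n-3$ with $g_i<a$, and set $w=\lfloor(n-i)/3\rfloor$. Then $k\ge i$, so $\bar g\le g_k\le g_i<a$. The rule did not stop at $n$, so (i) and (ii) give
$$a-g_i=O\big(\min\{1,(w_0/w)^{3/2}+\eta+\eta^2\}\big).$$
Each $w$ arises from at most three indices $i$, and the indices $i>n-3$ contribute at most $3a$. Summing over $w\le T$ proves the lemma. ∎

### B.2 Proof for Theorem 2

We verify Lemma 7 with $w_1=\ell\sqrt T$ and $w_0=\sqrt T\,\bar C^{1/6}\ell^{1/3}$. Lemma 6 will be used $O(T^2)$ times in all. Put
$$\Sigma=\sum_{i=k}^{k+w-1}m_i,\qquad \Sigma'=\sum_{i=k}^{k+w-1}m_{i+w}.$$

Lemma 6 gives $|S-\Sigma|=O(\sqrt{\Sigma\ell}+\ell)$. This implies $|S-\Sigma|=O(\sqrt{S\ell}+\ell)$ and $S=O(\Sigma+\ell)$. The same holds for $S'$ and $\Sigma'$. Replacing $S,S'$ by $\Sigma,\Sigma'$ thus changes $\hat g$ by $O(\varepsilon+\eta^2)$.

At most $T$ types have mass above $5\ell/w$, and each survives $w$ probes with probability at most $T^{-5}$. So with probability at least $1-T^{-3}$, for every $w$, none of them lies in $U_w$. On this event the decrements $m_j-m_{j+1}$ with $j\ge w$ lie in $[0,5\ell/w]$. Their conditional means are $q_j$.

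Apply Lemma 6, given $\mathcal F_w$, to each block of $w$ such decrements. With $Q_i=q_i+\dots+q_{i+w-1}$ and $i\ge w$,
$$m_i-m_{i+w}=Q_i\pm O\big(\ell\sqrt{Q_i/w}+\ell^2/w\big).$$
Sum over $k\le i<k+w$, noting that $k\ge w$. Let $\bar q\in[q_n,q_k]$ be the average of the numbers $Q_i/w$. Concavity of the square root gives
$$\frac{\Sigma-\Sigma'}{w^2}=\bar q\pm O\Big(\frac{\ell\sqrt{\bar q}}{w}+\frac{\ell^2}{w^2}\Big).$$
Since $\Sigma'/w\in[m_n,m_k]$, condition (i) holds with $\bar g=\beta\Sigma'/w+b(T-n-1)\bar q$.

If $g_k\le a$, then $q_k=O(1/(T-k))$. By Cauchy–Schwarz, $m_k\le\min\{1,\sqrt{Cq_k}\}$. Hence
$$(T-k)^2m_k=O\big(T^{3/2}\sqrt{\bar C}\big).$$
Together with $S+S'=O(wm_k+\ell)$, this gives (ii). ∎

## C Proofs for Doubleton

Let $N(t)$ be the clock and write $p_x=\mu(x)$. Types arrive according to independent Poisson processes with rates $p_x$. For the analysis, continue to draw coupons even if $N(t)>T$. Let $J_x(t)$ indicate that $x$ has not arrived by time $t$. Define
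$$\gamma_x(t)=\beta p_x+b(T-t)p_x^2,\qquad g(t)=\sum_x\gamma_x(t)J_x(t),$$
$$Y(t)=at+(c-a)D_{N(t)}+b(T-t)m_{N(t)}.$$
The drift calculation of Appendix A shows that $Y(t)-\int_0^t(a-g(s))\,ds$ is a martingale. Also $|Y(t)-Y_{N(t)\wedge T}|=O(|N(t)-t|)$, so Doob's inequality gives
$$\mathbb E\sup_{t\le T}|Y(t)-Y_{N(t)\wedge T}|=O(\sqrt T).\tag{4}$$

Put $\bar m(t)=\sum_xp_xe^{-p_xt}$ and $\bar q(t)=\sum_xp_x^2e^{-p_xt}$. Then
$$G(t):=\mathbb Eg(t)=\beta\bar m(t)+b(T-t)\bar q(t)$$
is continuous and non-increasing, with $G(0)>a$. The function $F(t)=\mathbb EY(t)$ has derivative $a-G(t)$. It is minimized at $t^*=\inf\{t:G(t)\le a\}\wedge T$. We have $G(t^*)\ge a$, with equality if $t^*<T$.

Finally, $\hat G_j$ has mean $G(t_j)$. It is a sum of independent terms, one per type, each in $[0,\omega]$ with $\omega=2b/j^2$.

### C.1 Technical Lemmas

The first lemma compares the informed learner with the deterministic time $t^*$.

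**Lemma 8.** *Every stopping time $\sigma\le T$ satisfies*
$$\mathbb EY(\sigma)=\mathbb EF(\sigma\vee t^*)+\mathbb E\int_{\sigma\wedge t^*}^{t^*}(g(s)-a)\,ds\pm O(\sqrt T).\tag{5}$$
*Moreover, $L_\mu\ge F(t^*)-O(\sqrt T)$.*

*Proof.* Write $Y(\sigma)=Y(\sigma\vee t^*)+Y(\sigma\wedge t^*)-Y(t^*)$. By optional stopping, the last two terms give the integral in (5). So it suffices to show that $\mathbb E\sup_{t^*\le t\le T}|Y(t)-F(t)|=O(\sqrt T)$.

Both $D_{N(t)}$ and $m_{N(t)}$ are sums of independent monotone terms. Symmetrize with random signs, at the cost of a factor $2$. Given the first arrival times, the signed sums are partial sums in a fixed order, so Doob's $L^2$ inequality applies. Thus, with suprema over $[t^*,T]$,
$$\mathbb E\sup|D_{N(t)}-\mathbb ED_{N(t)}|\le4\sqrt T,\qquad \mathbb E\sup|m_{N(t)}-\bar m(t)|\le4\sqrt{\bar q(t^*)}.$$
Since $(T-t^*)^2\bar q(t^*)\le aT/b$, equation (5) follows.

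Next take $s=t^*-u$ with $0<u\le t^*$. Write $\gamma_x=\gamma_x(s)$ and $\theta=u^2/(2bT)$. Then
$$1+\theta\gamma_x\le1+p_xu+p_x^2u^2/2\le e^{p_xu}.$$
Using $1-e^{-y}\ge y/(1+y)$, we obtain
$$\mathbb Ee^{-\theta g(s)}\le\exp\Big(-\sum_xe^{-p_xs}(1-e^{-\theta\gamma_x})\Big)\le\exp\Big(-\theta\sum_x\gamma_xe^{-p_xt^*}\Big)\le e^{-\theta a}.$$
Hence $\mathbb E(a-g(s))^+\le\min\{a,2bT/u^2\}$, whose integral over $u$ is $O(\sqrt T)$. By (5), every $\sigma$ has $\mathbb EY(\sigma)\ge F(t^*)-O(\sqrt T)$.

Let $\tau^*$ be the informed rule's number of probes, and let $\sigma$ be the time of tick $\tau^*$, capped at $T$. If $N(T)\ge\tau^*$, then $Y_{N(\sigma)\wedge T}=Y_{\tau^*}$. Otherwise $Y(\sigma)\le Y_{\tau^*}+a(T-N(T))$. With (4), this gives $\mathbb EY(\sigma)\le L_\mu+O(\sqrt T)$. ∎

From now on, $\sigma$ is the clock time at which Doubleton stops. The next two lemmas bound the costs of stopping early and late.

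**Lemma 9.** $\mathbb E\int_{\sigma\wedge t^*}^{t^*}(g(s)-a)\,ds\le O(\sqrt T)$.

*Proof.* Fix $t=t_j<t^*$, and put
$$d=t^*-t,\qquad \delta=G(t)-a\ge0,\qquad \nu=\mathbb Ef_1/j=\sqrt T\,\bar m(t).$$
The conditional mean of $\int_t^{t^*}(g(s)-a)\,ds$ at time $t$ is
$$\Phi_j=\sum_x\phi_xJ_x(t)-ad,\qquad \phi_x=\int_t^{t^*}\gamma_x(s)e^{-p_x(s-t)}ds\le2b(T-t)p_x .$$
It is enough to bound $\sum_j\mathbb E[\Phi_j^+;\sigma=t_j]$. We have $0\le\mathbb E\Phi_j\le d\delta$. The left inequality gives $ad\le2bT\bar m(t)$, that is, $d=O(\nu\sqrt T)$.

*A fixed threshold.* Let $\Lambda\ge1$ be deterministic and $r=2\sqrt{ab\Lambda}/j$. We claim that for $i=1,2$,
$$\mathbb E\big[(\Phi_j^+)^i;\ \hat G_j\le a-r\big]=O\Big(e^{-\Lambda}\big(dr+\sqrt T\big)^i\Big).\tag{6}$$
The event is empty unless $r\le a$, so assume this. Note that $r^2=2a\omega\Lambda$. Set $\theta=r/(a\omega)$, so that $\theta\omega\le1$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ yields
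$$\mathbb Ee^{\theta(a-r-\hat G_j)}\le\exp\big(\theta(a-r)-\theta(1-\theta\omega/2)(a+\delta)\big)\le e^{-\Lambda-\delta/r}.$$

Let $\tilde{\mathbb P}$ have density proportional to $e^{-\theta\hat G_j}$. The left side of (6) is then at most $e^{-\Lambda-\delta/r}\,\tilde{\mathbb E}(\Phi_j^+)^i$. Types remain independent under $\tilde{\mathbb P}$, and the probability that $J_x(t)=1$ grows by a factor of at most $e^{\theta\omega}\le1+2r/a\le3$. Therefore
$$\tilde{\mathbb E}\Phi_j\le(1+2r/a)(a+\delta)d-ad\le d(3\delta+2r),$$
$$\widetilde{\mathrm{Var}}\,\Phi_j\le12b^2(T-t)^2\bar q(t)\le12bT(a+\delta).$$
The $L^2(\tilde{\mathbb P})$ norm of $\Phi_j^+$ is thus $O((1+\delta/r)(dr+\sqrt T))$. The factor $e^{-\delta/r}$ absorbs $(1+\delta/r)^i$, which proves (6).

*The random threshold.* Let $y=j+\nu/2$ if $\nu\ge j$, and $y=j$ otherwise. Let $\mathcal B$ be the event $f_1<j\nu/2$ in the first case, and the empty event in the second.

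Outside $\mathcal B$ we have $\Lambda_j\ge\psi(y)\ge1$. Since $j\le y$ and $\nu\le2y$, equation (6) with $i=1$ gives
$$\mathbb E[\Phi_j^+;\sigma=t_j,\mathcal B^c]=O\Big(e^{-\psi(y)}\sqrt T\,\frac{y\sqrt{\psi(y)}}{j}\Big)=O\Big(\frac{\sqrt T}{j\ln^2(j+2)}\Big).$$

If $\nu\ge j$, Chernoff's bound gives $\mathbb P(\mathcal B)\le e^{-j\nu/8}$. Use Cauchy–Schwarz and (6) with $i=2$ and $\Lambda=1$ to get
$$\mathbb E[\Phi_j^+;\sigma=t_j,\mathcal B]=O\big(\sqrt T(1+\nu)e^{-j\nu/16}\big)=O\big(\sqrt T\,e^{-j/32}\big).$$
Both bounds sum over $j$ to $O(\sqrt T)$. ∎

**Lemma 10.** $\mathbb EF(\sigma\vee t^*)-F(t^*)\le\sqrt{2abT\ln\bar C}+O(\sqrt T)$.

*Proof.* Assume $t^*<T$, and consider only checks with $t_j\ge t^*$. The numbers $h_j=j(a-G(t_j))$ are non-negative and non-decreasing. Let $H$ be the value of $h_j$ at the last such check where the rule continues, or $0$ if there is none. Since $a-G$ is non-decreasing and at most $a$,
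$$V:=F(\sigma\vee t^*)-F(t^*)\le\sqrt T\,(H+a).$$
By (3), we also always have $V=O(\sqrt{\bar CT})$.

At these checks, $\bar q(t_j)\le\min\{1/t_j,\,1/(T-t_j)\}\le2/T$. The first bound uses $pe^{-pt}\le1/t$, and the second uses $G(t_j)\le a<b$. Since $\bar m\le\min\{1,\sqrt{C\bar q}\}$, it follows that $\mathbb Ef_1\le j\sqrt{2\bar C}$. Chernoff's bound gives
$$\mathbb P\big(f_1\ge9j\sqrt{\bar C}\big)\le2^{-9j\sqrt{\bar C}}.$$
Let $\mathcal E$ be the event that this happens at none of the checks. Its complement contributes $O(\sqrt T)$ to $\mathbb EV$.

On $\mathcal E$, every check that is reached satisfies
$$2\sqrt{ab\Lambda_j}\le R:=2\sqrt{ab\,\psi\big(j_0+9\sqrt{\bar C}\big)}=\sqrt{2ab\ln\bar C}+O(1).$$
Continuing at $j$ then requires $j(\hat G_j-G(t_j))>h_j-R$. The left side has mean zero and variance at most $j^2\omega a=2ab$. Chebyshev's inequality, applied at the first $j$ with $h_j>R+s$, gives
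$$\mathbb P(H>R+s,\ \mathcal E)\le2ab/s^2 .$$
Integrating over $s$ yields $\mathbb E[H;\mathcal E]\le R+2\sqrt{2ab}$. ∎

### C.2 Proof for Theorem 3

Doubleton is a stopping rule with $N(\sigma)\wedge T$ probes. By (4), its expected loss is at most $\mathbb EY(\sigma)+O(\sqrt T)$. By (5) and Lemmas 9 and 10, this is at most
$$F(t^*)+\sqrt{2abT\ln\bar C}+O(\sqrt T).$$
Subtract the lower bound on $L_\mu$ from Lemma 8. ∎

## D Proof for Theorem 4

**The instances.** For $i=0,1$, let $\mu_i$ have one heavy type of mass $1-\lambda$ and $k_i<\bar C$ light types of mass $\lambda/k_i$ each. Put
$$\theta_i=\frac{bT\lambda^2}{ak_i}.$$
We will have $\theta_0<1<\theta_1$ and $\lambda\le1/2$.

Name the types by a uniformly random injection into $\{1,\dots,\bar C\}$. In both instances, the names of successive new types are then a uniform sample without replacement, independent of the pattern of repetitions. They can be treated as part of the algorithm's seed. Let $\Delta_i$ be the excess averaged over the naming. It suffices to bound $\max\{\Delta_0,\Delta_1\}$.

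Let $P_i$ denote probability under $\mu_i$ given that $X_1$ is heavy. Let $d_n$ count the light types among the first $n$ probes.

Under $P_0$ we have $g_n\le\beta\lambda+a\theta_0$ for $n\ge1$. By (1), for any $n_0$,
$$\Delta_0\ge(1-\lambda)(a-a\theta_0-\beta\lambda)\,n_0\,P_0(\tau>n_0).\tag{7}$$

Under $P_1$ we have $g_n\ge a\theta_1(1-d_n/k_1)(1-(n+1)/T)$. Fix $\eta>0$ with $\theta_1(1-\eta)^2\ge1+\eta$, and put
$$n_1=\lfloor\eta k_1/(4\lambda)\rfloor=\Theta(\sqrt{k_1T}),\qquad E=\{\tau\le n_0,\ d_{n_0}\le\eta k_1/2\}.$$
Suppose $n_0+n_1\le\eta T$. Given $E$, Markov's inequality shows that $d_{n_0+n_1}\le\eta k_1$ with probability at least $1/2$. In that case $g_n\ge(1+\eta)a$ for $n_0\le n<n_0+n_1$. By (1), with a constant depending on $\eta$,
$$\Delta_1=\Omega(\sqrt{k_1T})\,P_1(E).\tag{8}$$

**Novelty feedback.** Take $k_1=\lfloor\gamma\bar C\rfloor$ and $k_0=4k_1$, and choose $\lambda$ so that $\theta_1=2$ and $\theta_0=1/2$. Then $\lambda=\Theta(\sqrt{\bar C/T})$. A small constant $\gamma$ ensures $k_0<\bar C$, $\beta\lambda\le a/4$ and $n_1\le\eta T/2$. Let
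$$n_0=\big\lfloor\gamma'(\lambda T^2\ln\bar C)^{1/3}\big\rfloor=\Theta\big(\sqrt T\,\bar C^{1/6}\ln^{1/3}\bar C\big).$$
Then $n_0=o(T)$ and $\lambda n_0=o(k_1)$.

Under $P_i$, the next probe is new with conditional probability $\lambda(1-d_n/k_i)$. Observe these bits until $n=n_0$ or $d_n>4\lambda n_0$. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the observed bits satisfy
$$\mathrm{KL}(P_0\|P_1)\le4n_0\lambda\Big(\frac{4\lambda n_0}{k_1}\Big)^2=O\Big(\frac{n_0^3}{\lambda T^2}\Big).$$
For a small constant $\gamma'$ this is at most $\frac18\ln\bar C$.

If $P_0(\tau>n_0)\ge1/4$, then (7) gives $\Delta_0=\Omega(n_0)$. Otherwise, by Markov's inequality, the event $E'=\{\tau\le n_0,\ d_{n_0}\le4\lambda n_0\}\subseteq E$ has $P_0(E')\ge1/2$. It is determined by the seed and the observed bits, so data processing gives
$$\mathrm{KL}(P_0\|P_1)\ge\tfrac12\ln\frac1{P_1(E')}-\ln2 .$$
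Hence $P_1(E)\ge\bar C^{-1/4}/4$, and (8) gives $\Delta_1=\Omega(\sqrt T\,\bar C^{1/4})=\Omega(n_0)$. This proves (i).

This $\mu_0$ also justifies the claim about informed regret in the Introduction. If $X_1$ is heavy, the informed learner stops at once and incurs regret at least $b-c$ per light coupon. Its expected regret is thus $\Omega(\lambda T)=\Omega(\sqrt{\bar CT})$.

**Type feedback.** Fix a small $\epsilon>0$. Take $k_0=\lfloor\bar C/\ln\bar C\rfloor$, choose $\lambda$ so that $\theta_0=1-\epsilon$, and let $k_1=\lfloor k_0\theta_0/(1+\epsilon^2)\rfloor$. Then $\lambda\to0$ and $\theta_1\to1+\epsilon^2$. Define
$$I=\epsilon+\epsilon^2-(1-\epsilon)\ln\frac{1+\epsilon^2}{1-\epsilon},$$
the limit of $\theta_1-\theta_0-\theta_0\ln(\theta_1/\theta_0)$. Fix $0<x<I^{-1/2}$ and put $n_0=\lfloor x\sqrt{(b/a)T\ln\bar C}\rfloor$. Then $n_0+n_1=o(T)$.

Let $s$ be the number of light draws among the first $n_0$, and let $d=d_{n_0}$. The following estimates hold in $P_0$-probability. First,
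$$s\sim\lambda n_0\sim x\sqrt{\theta_0k_0\ln\bar C}.$$
Draw $n+1$ repeats a light type with conditional probability $\lambda d_n/k_0$, so $\mathbb E(s-d)=O(\ln\bar C)$. With Kolmogorov's maximal inequality for the number of light draws, this gives $\max_{n\le n_0}|d_n-\lambda n|=o(\lambda n_0)$. The conditional probabilities of a repeat therefore sum to $(1+o(1))(\lambda n_0)^2/(2k_0)$. The count $s-d$ differs from that sum by a martingale of variance $O(\ln\bar C)$. Thus
$$d\sim\lambda n_0=o(k_1),\qquad s-d\sim\tfrac12x^2\theta_0\ln\bar C .$$

The pattern of repetitions in the first $n_0$ draws has $P_i$-probability
$$\lambda^s(1-\lambda)^{n_0-1-s}\,k_i^{\,d-s}\prod_{v=0}^{d-1}(1-v/k_i).$$
Consequently, with $P_0$-probability tending to one,
$$\ln\frac{P_1}{P_0}=(s-d)\ln\frac{k_0}{k_1}-\frac{d^2}{2}\Big(\frac1{k_1}-\frac1{k_0}\Big)+o(\ln\bar C)=-\Big(\frac{x^2I}{2}+o(1)\Big)\ln\bar C .$$

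If $P_0(\tau\le n_0)\ge\epsilon$, a change of measure gives $P_1(E)\ge\bar C^{-x^2I/2-o(1)}$. By (8),
$$\Delta_1\ge\sqrt T\,\bar C^{(1-x^2I)/2-o(1)},$$
which eventually exceeds the claimed bound. Otherwise (7) gives
$$\Delta_0\ge(1-\epsilon-o(1))\,\epsilon x\sqrt{abT\ln\bar C}.$$
Let $x\uparrow I^{-1/2}$ and then $\epsilon\downarrow0$. Since $I\sim\epsilon^2/2$, the product $\epsilon x$ tends to $\sqrt2$. This proves (ii). ∎

## E Proof for Theorem 5

Now let $U_n$ be the set of tasks related to none of $X_1,\dots,X_n$, and put
$$m_n=\mu(U_n),\qquad q_n=\sum_{y\in U_n}\mu(y)\,\mu(\mathcal N(y)).$$
Both are non-increasing, and $q_n$ is again the conditional mean of $m_n-m_{n+1}$. Proposition 1 and Lemma 7 therefore hold with the same proofs.

**Upper bound.** For a pair $(n,w)$, let $d(y)$ count the tasks among $X_{k+1},\dots,X_{k+w}$ that are related to $y$. With sums over $k+w<j\le n$, define
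$$\hat m=\frac1w\sum_j\mathbf 1\{X_j\in U_k\},\qquad \hat q=\frac1{w^2}\sum_j\mathbf 1\{X_j\in U_k\}\,d(X_j).$$
Use rule (2) with $\hat g=\beta\hat m+b(T-n-1)\hat q$, with $\varepsilon=0$, and with $\eta=\ell\sqrt{\kappa T}/w$.

For the analysis, let
$$W=\{y\in U_k:\mu(\mathcal N(y))\le10\ell/w\},\qquad W'=\{y\in W:d(y)\le60\ell\}.$$
Since $k\ge w$, a fixed $y$ lies in $U_k\setminus W$ with probability at most $T^{-10}$. By Chernoff's bound, the same holds for $W\setminus W'$. Hence $\mathbb E\mu(U_k\setminus W')\le2T^{-10}$. With probability $1-O(T^{-4})$, the set $U_k\setminus W'$ has mass at most $T^{-6}$ and contains none of the $X_j$ in the sums above.

For any $x$, a maximal pairwise unrelated subset of $W\cap\mathcal N(x)$ has at most $\kappa$ members, and their neighborhoods cover $W\cap\mathcal N(x)$. Therefore
$$w\,\mu(W\cap\mathcal N(x))\le10\kappa\ell .$$
Apply Lemma 6, given $\mathcal F_k$, to the sum
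$$Q:=\sum_{i=k+1}^{k+w}w\,\mu(W\cap\mathcal N(X_i))=w\sum_{y\in W}\mu(y)d(y).$$
Its conditional mean is within $T^{-4}$ of $w^2q_k$, so
$$Q=w^2q_k\pm O\big(w\ell\sqrt{\kappa q_k}+\kappa\ell^2\big).$$

Apply Lemma 6 again, given $\mathcal F_{k+w}$, to the terms $\mathbf 1\{X_j\in W'\}d(X_j)\le60\ell$. They sum to $w^2\hat q$, and their conditional means sum to within $T^{-4}$ of $Q$. Combining the two estimates gives
$$\hat q=q_k\pm O\big(\ell\sqrt{\kappa q_k}/w+\kappa\ell^2/w^2\big).$$

A third application gives $\hat m=m_k\pm O(\sqrt{m_k\ell/w}+\ell/w)$, and $\ell/w=O(\eta^2)$. After a union bound over pairs, condition (i) of Lemma 7 holds with $\bar g=\beta m_k+b(T-n-1)q_k$. The lemma, with $w_0=0$ and $w_1=\ell\sqrt{\kappa T}$, gives the upper bound.

**Lower bound.** Let $h=\min\{\kappa,T\}-1\ge1$. Choose a task $v$ and pairwise unrelated tasks $y_0,\dots,y_h\in\mathcal N(v)$. None of them equals $v$. Take a constant $\gamma\le1/4$ with $\beta\gamma+b\gamma^2\le a/2$, and put $\lambda=\gamma\sqrt{h/T}$.

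Let $\mu_0$ give mass $1-\lambda$ to $y_0$ and $\lambda/h$ to each other $y_i$. Obtain $\mu_1$ by moving mass $p=8a/(b\lambda T)$ from $y_0$ to $v$, which is possible for large $T$. Let $n_0=\lfloor\gamma'\sqrt{hT}\rfloor$, with the constant $\gamma'$ small enough that
$$n_0\le T/2,\qquad n_0p\le1/8,\qquad n_0\lambda\le h/16 .$$

Couple the two runs so that they share a seed and their draws agree until $v$ appears. With probability at least $1/2$, all of the following hold:

- the first draw is $y_0$;
- $v$ is absent from the first $n_0$ draws;
- at most $h/2$ of $y_1,\dots,y_h$ occur among those draws.

On this event, consider $1\le n<n_0$. Under $\mu_0$ we have $g_n\le\beta\lambda+bT\lambda^2/h\le a/2$. Under $\mu_1$ we have $g_n\ge b(T/2)(\lambda/2)p=2a$. The two runs agree on whether $\tau>n$, so each such $n$ contributes at least $a/2$ to (1) in one of them. The two excesses therefore sum to at least $(n_0-1)a/4=\Omega(\sqrt{T\min\{\kappa,T\}})$. ∎
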